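\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Nlin}{N_{\mathrm{lin}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The Size of Jacobian Representations]
{The Size of Jacobian Representations for Bilevel Polynomial Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The method of Nie, Wang and Ye for bilevel polynomial programs describes the
Fritz John points of the lower level by equations that contain no multipliers.
With $p$ lower level variables and $m$ lower level constraints, it uses one
group of equations for each possible active set. We determine, to within one,
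the smallest number of polynomials in the gradients and constraint values that
have the same complex zeros. It is $(m+1)(p-m)$ if $2m<p$. If $2m\ge p$, it is
$\lfloor (p+1)^2/4\rfloor$ or one more, however large $m$ is. We also group the
original equations into explicit weighted sums. This does not raise the degree,
and it exceeds the minimum by a factor of at most $3/2$. The lower bound already
holds for one bilevel program with a strongly convex quadratic lower level. For
simple bilevel programs, $2p$ equations adapted to the constraints suffice, and
$2p-3$ can be necessary when $p\ge5$.
\end{abstract}

\maketitle

\section{Introduction}

A {\it bilevel polynomial program} (BPP) has the form
\begin{equation}\label{bpp}
\left\{
\begin{aligned}
\min_{x\in\RR^n,\,y\in\RR^p}\quad & F(x,y)\\
\text{s.t.}\quad & G(x,y)\ge0,\quad y\in S(x),
\end{aligned}
\right.
\end{equation}
where $S(x)$ consists of the global solutions of
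\begin{equation}\label{lower}
\min_{z\in\RR^p}\ f(x,z)\quad\text{s.t.}\quad
g_1(x,z)\ge0,\ \ldots,\ g_m(x,z)\ge0.
\end{equation}
All functions are real polynomials, and $G$ may be a tuple. The program is
{\it simple} (an SBPP) if the $g_j$ do not involve $x$, and {\it general}
(a GBPP) otherwise. We assume $p\ge2$ and $m\ge1$ throughout, and we set
\[
\kappa:=\min\{m,p-1\}.
\]

Nie, Wang and Ye \cite{NWY} solve \eqref{bpp} by an exchange method whose
subproblems are treated with Lasserre relaxations \cite{Las}. Each subproblem
contains a system $\psi=0$, the {\it Jacobian representation}, which expresses
the Fritz John conditions of \eqref{lower} without multipliers. The system has
\begin{equation}\label{L}
L=\sum_{k=0}^{\kappa}\binom mk\ell_k,
\qquad \ell_k:=(k+1)(p-k-1)+1,
\end{equation}
equations. For ten variables and twenty constraints, $L$ exceeds four million.
This paper studies how far $L$ can be reduced. In that case the answer is $30$
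or $31$.

\subsection{Background}

Jacobian representations were introduced by Nie \cite{NieJac} to obtain exact
semidefinite relaxations. For one prescribed set of $k$ active constraints,
the Fritz John conditions say that a $p\times(k+1)$ matrix has dependent
columns. This can be written with $\ell_k$ sums of minors
\cite[Lemma~5.9]{BV}. Bruns and Schw\"anzl \cite{BS} proved that fewer
polynomials cannot have the same complex zeros. So each group of equations
counted in \eqref{L} has minimum size. The growth of $L$ comes from treating the
active sets separately.

This growth is named as a drawback in \cite[\S2.2]{NieJac} and
\cite[\S2.2]{NWY}. Guo, Wang and Zhou \cite{GWZ} saved some equations for a
special constraint that arises in minimizing rational functions. Another
response is to express the multipliers as polynomial or rational functions, as
in Nie \cite{NieLME} and Nie, Wang, Ye and Zhong \cite{NWYZ}. That approach
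describes KKT points, and its polynomial version needs nonsingular constraints.
Mai \cite{Mai} works with the Fritz John conditions but keeps the multipliers
as variables.

In commutative algebra, the least number of equations of a variety is called
its {\it arithmetic rank}. For matrices with zero entries it was studied by
Lyubeznik, Singh and Walther \cite{LSW}, by Bolognini, Caminata, Macchia and
Mostafazadehfard \cite{BCMM}, and by Barile and Macchia \cite{BM}. These are
the closest results that we know. The bounds they give for our problem grow
linearly in $m$; see Section~\ref{sc:compare}. We use two ideas from this
literature. One is to obtain lower bounds from the cohomology of the
complement, as in \cite{BS} and, recently, \cite{JPSW}. The other is a
determinant device of Barile \cite{Bar} and Barile and Terai \cite{BT}, which
they developed for monomial ideals.

\subsection{From Fritz John points to a counting problem}

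The Fritz John conditions at $(x,z)$ depend only on the data
\begin{equation}\label{data}
a_0=\nabla_zf(x,z),\qquad a_j=\nabla_zg_j(x,z),\qquad b_j=g_j(x,z)
\quad(1\le j\le m).
\end{equation}
We regard $a=(a_0,\ldots,a_m)\in\CC^{p\times(m+1)}$ and $b\in\CC^m$ as
variables and define
\begin{equation}\label{V}
\V:=\Big\{(a,b)\ \Big|\ \exists\,\mu\in\CC^{m+1}\setminus\{0\}:\
\mu_0a_0=\sum_{j=1}^m\mu_ja_j,\ \ \mu_jb_j=0\ (1\le j\le m)\Big\}.
\end{equation}
As in \cite{NWY}, no signs are imposed on $\mu$. For real data, $\mu$ can be
chosen real.

A {\it representation} is a tuple of real polynomials in $(a,b)$ whose complex
zero set is $\V$. Substituting \eqref{data} into it gives equations for the
Fritz John points of any program \eqref{lower}, with no constraint
qualification. The set $\V$ is also the locus where the matrix
\begin{equation}\label{stack}
\begin{bmatrix}
a_0&a_1&\cdots&a_m\\
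0&b_1&&\\
\vdots&&\ddots&\\
0&&&b_m
\end{bmatrix}
\end{equation}
has dependent columns. We call a representation {\it linear} if its members
are linear combinations, with constant coefficients, of the maximal minors of
\eqref{stack}. The tuple $\psi$ is a linear representation. Let
\[
N(p,m)\quad\text{and}\quad\Nlin(p,m)
\]
be the least lengths of a representation and of a linear representation.

Complex zeros are the setting in which $\ell_k$ is minimal, and the one used in
\cite{NieJac}. Our constructions are valid for real points in particular. Our
lower bounds need the complex setting, since the real zeros of $\psi$ are those
of the single polynomial $\|\psi\|^2$.

\subsection{Contributions}

Put $\lambda_k:=(k+1)(p-k)=\ell_k+k$, and
\begin{equation}\label{lambda}
\lambda:=\max_{0\le k\le\kappa}\lambda_k=
\begin{cases}
(m+1)(p-m),&2m<p,\\
\lfloor(p+1)^2/4\rfloor,&2m\ge p.
\end{cases}
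\end{equation}
We prove the following.

\begin{itemize}
\item For all $p\ge2$ and $m\ge1$,
\[
\lambda\le N(p,m)\le\lambda+1,
\]
and $N(p,m)=\lambda$ if $2m<p$ (Theorem~\ref{thm:main}). The lower bound allows
any degree. For fixed $p$, the upper bound is attained in degree $O(m)$.

\item For linear representations,
\[
\lambda+1\le\Nlin(p,m)\le\tfrac32\lambda
\]
(Theorem~\ref{thm:lin}). The construction is an explicit grouping of the $L$
members of $\psi$ into weighted sums. It has the least possible length among
linear representations if $p\le3$ or $2p\ge m^2+3m-2$.

\item Any representation can replace $\psi$ in the algorithm of \cite{NWY}.
The subproblems keep their feasible sets, and finite convergence of their
Lasserre relaxations is preserved, possibly at a higher order
(Proposition~\ref{pr:las}).

\item For GBPPs, adapting the equations to the instance does not lower the
worst case below $N(p,m)$. For SBPPs it does: $2p$ equations always suffice,
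while $2p-3$ can be necessary if $p\ge5$ (Theorem~\ref{thm:bilevel}).
\end{itemize}

Section~\ref{sc:pre} collects facts about minors and cohomology.
Section~\ref{sc:lin} treats linear representations, and Section~\ref{sc:gen}
treats arbitrary ones. Section~\ref{sc:bpp} returns to bilevel programs.
Section~\ref{sc:con} compares the bounds and lists what is left open.

\section{Preliminaries}\label{sc:pre}

\noindent{\bf Notation.}
We write $[m]=\{1,\ldots,m\}$. For $J=\{j_1<\cdots<j_k\}\subseteq[m]$, let
$J^c=[m]\setminus J$ and
\[
a_J:=a_{j_1}\wedge\cdots\wedge a_{j_k},\qquad
b_J:=\prod_{j\in J}b_j,\qquad
\tau_J:=\prod_{r<s}(j_s-j_r).
\]
Empty products equal $1$. For $I\subseteq[p]$, let $\sigma(I):=\sum_{i\in I}i$.
If $|I|=k+1$, then $\Delta_{I,J}$ is the minor of
$[\,a_0\ a_{j_1}\ \cdots\ a_{j_k}\,]$ with rows $I$. These minors are the
coordinates of $a_0\wedge a_J$. The {\it active set} of a point $(a,b)$ is
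$\{j\mid b_j=0\}$. The ideal generated by a tuple $\phi$ is
$\langle\phi\rangle$.

\subsection{Minors and pivots}

By \eqref{V}, a point with active set $J$ satisfies
\begin{equation}\label{crit}
(a,b)\in\V\quad\Longleftrightarrow\quad a_0\wedge a_J=0.
\end{equation}
In particular, it lies in $\V$ if $|J|>\kappa$. Up to sign, the nonzero maximal
minors of \eqref{stack} are the products $b_{J^c}\Delta_{I,J}$. They are
homogeneous of degree $m+1$.

The {\it pivot} of a nonzero vector is the position of its first nonzero entry.
For a subspace $E\subseteq\CC^p$, let $P(E)$ be the set of pivots of its nonzero
vectors. By Gaussian elimination, $|P(E)|=\dim E$. It is clear that
$E\subseteq E'$ implies $P(E)\subseteq P(E')$. The following fact is standard.

\begin{lemma}\label{lm:pivot}
Let the columns of a matrix form a basis of $E$. Among the row sets $I$ of its
nonzero maximal minors, $P(E)$ is the unique minimizer of $\sigma(I)$.
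\end{lemma}

\begin{proof}
A change of basis multiplies all maximal minors by one nonzero number. So we
may assume that the columns have pivots $i_1<\cdots<i_d$. The submatrix with
these rows is triangular and nonsingular. If the minor with rows $I$ is
nonzero, then some term of its expansion is nonzero. Hence $I$ can be listed as
$i_1',\ldots,i_d'$ with $i_s'\ge i_s$ for all $s$. This gives
$\sigma(I)\ge\sigma(P(E))$, with equality only for $I=P(E)$.
\end{proof}

In this notation, the members of the tuple $\psi$ of \cite{NieJac,NWY} are
\begin{equation}\label{psi}
\psi_{J,s}:=b_{J^c}\sum_{|I|=|J|+1,\ \sigma(I)=s}\Delta_{I,J},
\qquad |J|\le\kappa .
\end{equation}
For $|J|=k$, the index $s$ takes $\ell_k$ values. These polynomials vanish on
$\V$. At a point outside $\V$ with active set $J$, some $\psi_{J,s}$ is nonzero
by \eqref{crit} and Lemma~\ref{lm:pivot}. So $\psi$ is a linear representation.
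This is the complex form of \cite[Lemma~2.1]{NWY}.

\subsection{Cohomology of complements}

All cohomology has rational coefficients, and $H_c^i$ denotes cohomology with
compact supports. We use two standard facts. If $Y$ is closed in a locally
compact space $U$, then the sequence
\begin{equation}\label{les}
\cdots\to H_c^i(U\setminus Y)\to H_c^i(U)\to H_c^i(Y)\to
H_c^{i+1}(U\setminus Y)\to\cdots
\end{equation}
is exact. If $\Sigma$ is a nonempty compact manifold, then
\begin{equation}\label{kunneth}
H_c^i(\Sigma\times\RR^c)=0\quad(i<c),\qquad H_c^c(\Sigma\times\RR^c)\ne0 .
\end{equation}
The next lemma is the usual topological bound on the number of equations
(cf.~\cite{BS,JPSW}).

\begin{lemma}\label{lm:top}
If $U\subseteq\CC^d$ is the complement of the common zero set of $r$
polynomials, then $H_c^i(U)=0$ for all $i\le d-r$.
\end{lemma}

\begin{proof}
The set $U$ is a union of $r$ sets of the form $\{\phi\ne0\}$. Each nonempty
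intersection of such sets is a smooth affine variety of dimension $d$. By the
theorem of Andreotti and Frankel \cite{AF}, its cohomology vanishes in degrees
above $d$. The Mayer--Vietoris sequence and induction on $r$ give $H^i(U)=0$
for $i\ge d+r$. Now apply Poincar\'e duality on the oriented $2d$-manifold $U$.
\end{proof}

\section{Linear representations}\label{sc:lin}

We reduce $\psi$ in two steps. The first merges all active sets of one
cardinality. The second merges different cardinalities.

\subsection{Merging the active sets}

For $0\le k\le\kappa$, define
\begin{equation}\label{omega}
\omega^{(k)}:=\sum_{|J|=k}\tau_J\,b_{J^c}\ a_0\wedge a_J .
\end{equation}
Its coordinates are the polynomials
\[
\omega_I:=\sum_{|J|=k}\tau_J\,b_{J^c}\,\Delta_{I,J},\qquad |I|=k+1 .
\]
A sum of decomposable multivectors is usually not decomposable. The Vandermonde
weights $\tau_J$ make \eqref{omega} decomposable, and they also make the
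resulting subspaces nested.

\begin{lemma}\label{lm:flag}
All $\omega^{(k)}$ vanish on $\V$. Let $(a,b)\notin\V$ have an active set of
cardinality $k_0$. Then there is $k_1$ with $k_0\le k_1\le\kappa$ such that, at
this point,
\[
\omega^{(k)}\ne0\quad\Longleftrightarrow\quad k_0\le k\le k_1 .
\]
Moreover, there are subspaces $E_{k_0}\subset\cdots\subset E_{k_1}$ of $\CC^p$
such that each nonzero $\omega^{(k)}$ is the wedge product of a basis of $E_k$.
\end{lemma}

\begin{proof}
The first claim holds because each $\omega_I$ is a combination of maximal
minors of \eqref{stack}. Let $J$ be the active set of a point outside $\V$, so
$k_0=|J|\le\kappa$. Only supersets of $J$ contribute to \eqref{omega}. Hence
$\omega^{(k)}=0$ for $k<k_0$.

For distinct indices $j_1,\ldots,j_k$, the expression
$\prod_{r<s}(j_s-j_r)\ a_{j_1}\wedge\cdots\wedge a_{j_k}$ does not depend on
their order, because both factors are alternating. Put
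$\pi(j):=\prod_{i\in J}(j-i)$. Listing the elements of $J$ first, we get
\[
\tau_{J\cup J'}\,a_{J\cup J'}
=\tau_J\,\tau_{J'}\Big(\prod_{j\in J'}\pi(j)\Big)\,a_J\wedge a_{J'}
\qquad(J'\subseteq J^c).
\]
Define the vectors
\[
v_s:=\sum_{j\in J^c}j^{\,s-1}\,\frac{\pi(j)}{b_j}\,a_j\qquad(s=1,2,\ldots).
\]
The Cauchy--Binet formula and the Vandermonde determinant give
\[
v_1\wedge\cdots\wedge v_r=
\sum_{J'\subseteq J^c,\ |J'|=r}\tau_{J'}
\Big(\prod_{j\in J'}\frac{\pi(j)}{b_j}\Big)\,a_{J'} .
\]
Since $b_{(J\cup J')^c}=b_{J^c}/b_{J'}$, it follows that
\begin{equation}\label{factor}
\omega^{(k_0+r)}=\tau_J\,b_{J^c}\ a_0\wedge a_J\wedge v_1\wedge\cdots\wedge v_r
\qquad(0\le r\le\kappa-k_0).
\end{equation}
The scalar $\tau_Jb_{J^c}$ is nonzero, and $a_0\wedge a_J\ne0$ by \eqref{crit}.
If the right side vanishes for some $r$, then it vanishes for all larger $r$.
While it is nonzero, its vector factors span an increasing chain of subspaces.
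\end{proof}

\subsection{Merging the cardinalities}

Put $K:=\kappa+1$, and fix an integer $e$ with $1\le e\le K$. Give each
$I\subseteq[p]$ with $1\le|I|\le K$ the weight
\[
w_e(I):=\sigma(I)+(p+1)\max\{e-|I|,\,0\}.
\]
For each value $s$ of this weight, let
\begin{equation}\label{Psi}
\Psi^e_s:=\sum_{w_e(I)=s}\omega_I
=\sum_{|J|\le\kappa}\tau_J\,\psi_{J,\ s-(p+1)\max\{e-1-|J|,\,0\}} .
\end{equation}
Here $\psi_{J,s}=0$ when the sum in \eqref{psi} is empty. Each member of $\psi$
occurs in exactly one of the sums \eqref{Psi}. So, after substituting
\eqref{data}, the degree of $\Psi^e$ is at most that of $\psi$.

\begin{prop}\label{pr:Psi}
The tuple $\Psi^e$ is a linear representation. Its length is at most
\begin{equation}\label{Me}
M_e:=\max\Big\{e(p+1)-1,\ Kp-\binom K2\Big\}-\binom{e+1}2+1 .
\end{equation}
\end{prop}

\begin{proof}
Every weight is at least $\binom{e+1}2$. If $|I|\le e$, then
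\[
w_e(I)=e(p+1)-\sum_{i\in I}(p+1-i)\le e(p+1)-1 .
\]
If $|I|\ge e$, then $w_e(I)=\sigma(I)\le Kp-\binom K2$. This proves the bound on
the length.

The tuple vanishes on $\V$. Take a point outside $\V$, with subspaces $E_k$ as
in Lemma~\ref{lm:flag}, and put $I_k:=P(E_k)$. By Lemma~\ref{lm:pivot}, $I_k$ is
the unique set of least weight among those with $|I|=k+1$ and $\omega_I\ne0$.
For $k_0\le k<k_1$, we have $I_{k+1}=I_k\cup\{i\}$ for some $i\in[p]$. Therefore
\[
w_e(I_{k+1})-w_e(I_k)=
\begin{cases}
i-(p+1)<0,&k+1<e,\\
i>0,&k+1\ge e.
\end{cases}
\]
So $k\mapsto w_e(I_k)$ has a unique minimizer on the interval
$k_0\le k\le k_1$. Hence exactly one set $I$ has least weight among all sets
with $\omega_I\ne0$. For $s=w_e(I)$, we get $\Psi^e_s=\omega_I\ne0$.
\end{proof}

\begin{exm}\label{ex:p3}
Let $p=3$, $m\ge2$ and $e=2$. The Fritz John points are the common zeros of
\[
\omega_{\{1,2\}},\qquad \omega_{\{1,3\}},\qquad
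\omega_{\{2,3\}}+\omega_{\{1\}},\qquad
\omega_{\{2\}}+\omega_{\{1,2,3\}},\qquad \omega_{\{3\}} .
\]
These five polynomials replace the $3+3m+\binom m2$ members of $\psi$.
\end{exm}

\begin{remark}\label{rm:det}
The proof of Proposition~\ref{pr:Psi} is unchanged if each $\omega_I$ is
multiplied by a nonzero constant. With the constants
$\tau_I=\prod_{i<i',\ i,i'\in I}(i'-i)$, no enumeration of subsets is needed. Let
\[
A=[\,a_1\ \cdots\ a_m\,],\quad D=\operatorname{diag}(b),\quad
R_k=(i^{\,s}t^i)_{0\le s\le k,\ i\in[p]},\quad
T_k=(j^{\,s})_{j\in[m],\ 0\le s<k}.
\]
A Schur complement and the Cauchy--Binet formula give
\[
\sum_{|I|=k+1}\tau_I\,\omega_I\,t^{\sigma(I)}
=\det\begin{bmatrix}R_ka_0&0&-R_kA\\0&T_k&D\end{bmatrix}.
\]
Multiply this by $t^{(p+1)\max\{e-k-1,0\}}$ and sum over $0\le k\le\kappa$. The
coefficients of the powers of $t$ form a linear representation of length at
most $M_e$. It comes from at most $p$ determinants of order at most $m+p$.
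\end{remark}

\subsection{Bounds on the length}

\begin{theorem}\label{thm:lin}
For $p\ge2$ and $m\ge1$, we have
$\lambda+1\le\Nlin(p,m)\le\min_eM_e\le\frac32\lambda$.
If $p\le3$ or $2p\ge m^2+3m-2$, then $\Nlin(p,m)=\min_eM_e=\lambda+1$.
\end{theorem}

\begin{proof}
We begin with the lower bound. Since $\lambda_0=p\le2(p-1)=\lambda_1$, there is
$k$ with $1\le k\le\kappa$ and $\lambda_k=\lambda$. Set $b_j=0$ for $j<k$, and
$(a_j,b_j)=(0,1)$ for $j>k$. Each maximal minor of \eqref{stack} then becomes
zero or, up to sign, a maximal minor of
\[
B:=\begin{bmatrix}a_0&\cdots&a_{k-1}&a_k\\0&\cdots&0&b_k\end{bmatrix}.
\]
The point $(a,b)$ lies outside $\V$ exactly when $B$ has rank $k+1$. Every
$(k+1)$-dimensional subspace of $\CC^{p+1}$ has a basis of this form, because it
meets the hyperplane $\CC^p\times\{0\}$ in dimension at least $k$. So a linear
representation gives linear forms in the Pl\"ucker coordinates with no common
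zero on the Grassmannian of these subspaces. That is a projective variety of
dimension $(k+1)(p-k)=\lambda$. Hence at least $\lambda+1$ forms are needed.

For the upper bound we use Proposition~\ref{pr:Psi}. Let $c=\lceil p/2\rceil$.
\begin{itemize}
\item If $K<c$, then $\lambda=K(p+1-K)$ and $M_1=\lambda+\binom K2$. This is at
most $\frac32\lambda$, since $K-1\le p+1-K$.
\item If $K\ge c$ and $p=2c$, then $\lambda=c(c+1)$. From
$Kp-\binom K2\le\binom{p+1}2$ we get
$M_c\le\frac12(3c^2+c)+1\le\frac32\lambda$.
\item If $K\ge c$ and $p=2c-1$, then $\lambda=c^2$. In the same way,
$M_c=\frac12(3c^2-c)\le\frac32\lambda$.
\end{itemize}
For $p=2$ and $p=3$, these bounds on $M_c$ are $3$ and $5$, which equal
$\lambda+1$.

Finally, suppose $2p\ge m^2+3m-2$. Then $m\le p-1$ and $K=m+1$. For $e=m$, the
assumption says that the maximum in \eqref{Me} is attained by its second entry.
Thus $M_m=(m+1)(p-m)+1\le\lambda+1$.
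\end{proof}

\section{Representations of arbitrary degree}\label{sc:gen}

This section proves the main result.

\begin{theorem}\label{thm:main}
Let $p\ge2$ and $m\ge1$, and let $\lambda$ be as in \eqref{lambda}.
\begin{itemize}
\item[(i)] Every representation has length at least $\lambda$.
\item[(ii)] There is a representation of length at most $\lambda+1$, and one of
length $\lambda$ if $2m<p$. In both cases it can be chosen of degree at most
$C_p(m+1)$, where $C_p$ depends only on $p$.
\end{itemize}
\end{theorem}

\subsection{The lower bound}

The number $\lambda_k=\ell_k+k$ suggests that $k$ equations are spent on
recognizing $k$ active constraints, and $\ell_k$ more on the rank condition for
their gradients. The proof shows that these two costs add up.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take a representation of length $r$, and fix $0\le k\le\kappa$. Set
$(a_j,b_j)=(0,1)$ for $j>k$. The remaining variables range over $\CC^d$, where
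$d=p(k+1)+k$. Let $U\subseteq\CC^d$ be the set of points outside $\V$. It is the
complement of the zero set of $r$ polynomials.

For $J\subseteq[k]$, let $U_J$ be the set of points in $U$ with active set $J$,
and put $j=|J|$. By \eqref{crit}, a point of $U_J$ consists of a $p\times(j+1)$
matrix of rank $j+1$, together with $k-j$ arbitrary pairs in
$\CC^p\times(\CC\setminus\{0\})$. By the QR factorization, the space of such
matrices is the product of a compact Stiefel manifold and $\RR^{(j+1)^2}$. Each
pair ranges over a copy of $S^1\times\RR^{2p+1}$. Therefore
\[
U_J\cong\Sigma_J\times\RR^{c_j},\qquad c_j:=(j+1)^2+(k-j)(2p+1),
\]
where $\Sigma_J$ is a nonempty compact manifold. Put $c:=c_k=(k+1)^2$. For
$j<k\le p-1$, we have
\[
c_j-c=(k-j)(2p-1-k-j)\ge2 .
\]
By \eqref{kunneth}, $H_c^{c+1}(U_J)=0$ for $J\ne[k]$, while
$H_c^{c}(U_{[k]})\ne0$.

Let $U^j$ be the open subset of $U$ where at most $j$ constraints are active,
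with $U^{-1}=\emptyset$. The set $U^j\setminus U^{j-1}$ is the topological
disjoint union of the $U_J$ with $|J|=j$. By \eqref{les} and induction on $j$,
we get $H_c^{c+1}(U^{k-1})=0$. Since $U\setminus U^{k-1}=U_{[k]}$, the sequence
\eqref{les} shows that
\[
H_c^{c}(U)\longrightarrow H_c^{c}(U_{[k]})
\]
is surjective. So $H_c^c(U)\ne0$, and Lemma~\ref{lm:top} gives
\[
r\ge d-c+1=(k+1)(p-k)=\lambda_k .
\]
This holds for every $k\le\kappa$.
\end{proof}

\subsection{The upper bound}

We work in the ring $\RR[a,b]$. Let $\mathfrak a$ be the ideal generated by all
the $\omega_I$. By Lemma~\ref{lm:flag}, its complex zero set is $\V$. For
$0\le k\le\kappa$, let $X_k$ be the set of complex points with at least $k$
active constraints. It is the zero set of the ideal $\mathfrak x_k$ generated by
the products of $m-k+1$ distinct variables $b_j$. In particular,
$\mathfrak x_0=0$. Put
\[
h_k:=\sum_{|J|=k}b_{J^c},\qquad
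u^{(k)}:=\Big(\sum_{|I|=k+1,\ \sigma(I)=s}\omega_I\Big)_s .
\]
The tuple $u^{(k)}$ has length $\ell_k$. At a point of $X_k$, we have $h_k\ne0$
if and only if exactly $k$ constraints are active. So Lemmas~\ref{lm:pivot} and
\ref{lm:flag} give
\begin{equation}\label{detect}
(a,b)\in X_k,\quad h_k\ne0,\quad u^{(k)}=0
\quad\Longrightarrow\quad(a,b)\in\V .
\end{equation}

We need a Nullstellensatz exponent that does not depend on $m$.

\begin{lemma}\label{lm:nu}
There is a positive integer $\nu$, depending only on $p$, such that
\[
(h_kq)^\nu\in\langle u^{(k)}\rangle+\mathfrak x_k
\qquad\text{for all } q\in\mathfrak a \text{ and } 0\le k\le\kappa .
\]
\end{lemma}

\begin{proof}
Let $\mathfrak b$ be the ideal generated by the $\omega_I$ with $|I|=k+1$. The
decomposable elements of $\bigwedge^{k+1}\CC^p$, including $0$, form an
algebraic set defined over $\RR$. By Lemma~\ref{lm:pivot}, the $\ell_k$ sums of
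coordinates with a common value of $\sigma$ have only the zero $0$ on this set.
By the Nullstellensatz, there is $\nu_0$ such that, on this set, every product
of $\nu_0$ coordinates is a real polynomial combination of these sums. We can
take one $\nu_0$ for all $k<p$, so it depends only on $p$. By
Lemma~\ref{lm:flag}, $\omega^{(k)}$ takes its values in this set. Hence
\begin{equation}\label{b0}
\mathfrak b^{\nu_0}\subseteq\langle u^{(k)}\rangle .
\end{equation}

Next we compute modulo $\mathfrak x_k$. If $|J|=k$ and $J\not\subseteq J'$, then
$b_{J^c}b_{J'^c}\equiv0$. Therefore
\[
h_k^2\equiv\sum_{|J|=k}b_{J^c}^2,\qquad
b_{J^c}\,\omega_I\equiv\tau_J\,b_{J^c}^2\,\Delta_{I,J}\quad(|J|=k,\ |I|=k+1).
\]
The second congruence shows that
$b_{J^c}^2\Delta_{I,J}\in\mathfrak b+\mathfrak x_k$. For any generator
$\omega_{I'}$ of $\mathfrak a$, we likewise have
\[
b_{J^c}^2\,\omega_{I'}\equiv
\sum_{J'\supseteq J,\ |J'|=|I'|-1}\tau_{J'}\,b_{J'^c}\,b_{J^c}^2\,\Delta_{I',J'} .
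\]
By Laplace expansion, each $\Delta_{I',J'}$ with $J'\supseteq J$ lies in the
ideal of the minors $\Delta_{I,J}$. Summing over $J$, we obtain
$h_k^2\,\mathfrak a\subseteq\mathfrak b+\mathfrak x_k$. Together with
\eqref{b0}, this proves the lemma for $\nu=2\nu_0$.
\end{proof}

Suppose we have $t$ equations that work on $X_{k+1}$, and $t$ equations that
work on $X_k\setminus X_{k+1}$. Adding them in pairs may create false zeros
through cancellation. One more equation removes all of these. It is modeled on
the determinant in the proof of \cite[Theorem~1, Case~1]{BT}.

\begin{lemma}\label{lm:glue}
Let $0\le k<\kappa$. Let $q$ be a tuple of $r$ elements of $\mathfrak a$ whose
common zeros in $X_{k+1}$ lie in $\V$. Suppose their degrees are at most
$\delta$, where $\delta\ge m+1$. Put $t=\max\{r,\ell_k\}$. Then there are $t+1$
elements of $\mathfrak a$, of degree at most $t(2\nu+1)\delta$, whose common
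zeros in $X_k$ lie in $\V$.
\end{lemma}

\begin{proof}
Write $h=h_k$ and $u=u^{(k)}$. Append zeros so that both $q$ and $u$ have length
$t$. By Lemma~\ref{lm:nu}, there are real polynomials $c_{ij}$ with
\[
(hq_i)^\nu=\sum_{j=1}^tc_{ij}u_j\quad\text{on }X_k\qquad(1\le i\le t).
\]
The $u_j$ and the generators of $\mathfrak x_k$ are homogeneous, so we may take
$\deg c_{ij}\le2\nu\delta$. Let $C$ be the $t\times t$ matrix with entries
$q_ic_{ij}\in\mathfrak a$. Define
\[
\phi_0:=\det\big(C+h^{\nu+1}\mathrm{Id}\big)-h^{(\nu+1)t},\qquad
\phi_i:=q_i^{\nu+1}+hu_i\quad(1\le i\le t).
\]
All of them lie in $\mathfrak a$; for $\phi_0$, this is because $C\equiv0$
modulo $\mathfrak a$. They satisfy the degree bound. On $X_k$ we have the
identity
\begin{equation}\label{key}
h^\nu\,(\phi_1,\ldots,\phi_t)^T=\big(C+h^{\nu+1}\mathrm{Id}\big)\,u .
\end{equation}
Consider a common zero of $\phi_0,\ldots,\phi_t$ in $X_k$.
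\begin{itemize}
\item Case I: $h=0$. The point lies in $X_{k+1}$, and $\phi_i=0$ gives $q_i=0$
for $1\le i\le t$. So the point lies in $\V$.
\item Case II: $h\ne0$. The equation $\phi_0=0$ says that the matrix in
\eqref{key} has determinant $h^{(\nu+1)t}\ne0$. Hence $u=0$, and the point lies
in $\V$ by \eqref{detect}. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Points with more than $\kappa$ active constraints lie in $\V$. So, by
\eqref{detect}, the common zeros of $u^{(\kappa)}$ in $X_\kappa$ lie in $\V$.
Starting from this tuple, apply Lemma~\ref{lm:glue} for
$k=\kappa-1,\ldots,0$. The lengths of the tuples satisfy
\[
r_\kappa=\ell_\kappa,\qquad r_k=\max\{r_{k+1},\ell_k\}+1 .
\]
The last tuple lies in $\mathfrak a$, and $X_0$ is the whole space. So it is a
representation. Since $\ell_k+k=\lambda_k$, its length is
\[
r_0=\max\{\lambda_\kappa,\ \lambda_{\kappa-1}+1,\ \ldots,\ \lambda_0+1\}
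\le\lambda+1 .
\]
If $2m<p$, then $\kappa=m$, and $\lambda_k-\lambda_{k-1}=p-2k\ge1$ for
$1\le k\le m$. In this case $r_0=\lambda_m=\lambda$.

The initial degree is $m+1$. There are at most $p-1$ steps, and each has
$t\le\lambda\le(p+1)^2/4$. So we can take
$C_p=\big((2\nu+1)(p+1)^2/4\big)^{p-1}$.
\end{proof}

\begin{exm}\label{ex:p2}
For $p=2$, the lower bound $\lambda=2$ is attained for every $m$. Put
$v=\sum_jb_{[m]\setminus\{j\}}\,a_j$. Then $\omega^{(0)}=b_{[m]}a_0$, and the
only coordinate of $\omega^{(1)}$ is $\det[\,a_0\ v\,]$. Consider the two
entries of
\[
\phi:=b_{[m]}\,a_0+\det[\,a_0\ v\,]\,v .
\]
Since $\det[\,a_0\ \phi\,]=\det[\,a_0\ v\,]^2$, the equation $\phi=0$ is
equivalent to the vanishing of $\omega^{(0)}$ and $\omega^{(1)}$. Hence
$N(2,m)=2$. The case $m=1$ is due to Barile; see \cite[Example~8.2]{LSW}.
\end{exm}

\section{Bilevel polynomial programs}\label{sc:bpp}

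For a program \eqref{lower}, let $K_{\CC}$ be the set of $(x,z)\in\CC^{n+p}$
whose data \eqref{data} lie in $\V$. After the substitution \eqref{data}, every
representation has the complex zero set $K_\CC$.

\subsection{The exchange algorithm}

Algorithm~3.1 of \cite{NWY} uses $\psi$ only through the constraint $\psi=0$ in
its two kinds of subproblems. Replacing $\psi$ by another real tuple with zero
set $K_\CC$ leaves their feasible sets unchanged. When the subproblems are
solved globally, the iterates are therefore the same, and
\cite[Theorems~3.5 and 4.3]{NWY} are unaffected.

The semidefinite relaxations do depend on the equations. For the problem of
minimizing a polynomial $F$ subject to $\phi=0$ and $\xi\ge0$, the Lasserre
bound of order $k$ is
\[
\rho_k(\phi):=\sup\{\gamma\mid F-\gamma\in\langle\phi\rangle_{2k}+Q_k(\xi)\}.
\]
Here $\langle\phi\rangle_{2k}$ consists of the sums $\sum_ic_i\phi_i$, and
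$Q_k(\xi)$ consists of the sums $s_0+\sum_is_i\xi_i$ in which each $s_i$ is a sum
of squares. In both sets, every term has degree at most $2k$. The following
statement is an instance of an argument of Nie \cite{NieReal}. We include the
short proof.

\begin{prop}\label{pr:las}
Let $\phi$ and $\phi'$ be real tuples with the same complex zeros. For every
$k$, there is $k'$ with $\rho_{k'}(\phi')\ge\rho_k(\phi)$. In particular, one
hierarchy has finite convergence if and only if the other does.
\end{prop}

\begin{proof}
By the Nullstellensatz, $\langle\phi\rangle^{2d}\subseteq\langle\phi'\rangle$
for some $d\ge1$. The powers $u^{2d}$ with $u\in\langle\phi\rangle_{2k}$ span a
finite dimensional space. So they all lie in $\langle\phi'\rangle_{2k'}$ for
some $k'\ge2dk$. Suppose $F-\gamma=u+s$ with $u\in\langle\phi\rangle_{2k}$ and
$s\in Q_k(\xi)$. Given $\epsilon>0$, choose $c$ so large that
$\epsilon+t+ct^{2d}$ is nonnegative on $\RR$. It is then a sum of squares in
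$t$. Hence
\[
F-\gamma+\epsilon=-cu^{2d}+(\epsilon+u+cu^{2d})+s
\in\langle\phi'\rangle_{2k'}+Q_{k'}(\xi).
\]
The order $k'$ does not depend on $\gamma$ or $\epsilon$, so the inequality
follows. The last claim holds because both hierarchies give lower bounds for
the same minimum.
\end{proof}

\subsection{General and simple programs}

A representation is one formula for all lower level programs. One may hope to
do better with equations chosen for the instance at hand. The outcome depends
on whether the lower level constraints involve $x$.

\begin{theorem}\label{thm:bilevel}
Let $p\ge2$ and $m\ge1$.
\begin{itemize}
\item[(i)] Consider a GBPP with upper level variable $x=(a,b)$ and lower level
\[
\min_z\ \tfrac12z^Tz+a_0^Tz\quad\text{s.t.}\quad
a_j^Tz+b_j\ge0\quad(1\le j\le m).
\]
The least number of real polynomials in $(x,z)$ with complex zero set $K_\CC$
is $N(p,m)$.

\item[(ii)] For every SBPP, $K_\CC$ is the complex zero set of $2p$ real linear
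combinations of the polynomials $\omega_I$, evaluated at \eqref{data}. The
coefficients depend only on $g_1,\ldots,g_m$.

\item[(iii)] Let $p\ge5$. Consider an SBPP with $x\in\RR^p$ and lower level
\[
\min_z\ \tfrac12(z-x)^T(z-x)\quad\text{s.t.}\quad
g(z):=z_p^2-z_1^2-\cdots-z_{p-1}^2\ge0 .
\]
Every tuple of polynomials with complex zero set $K_\CC$ has length at least
$2p-3$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) A shortest representation gives $N(p,m)$ such polynomials. Conversely, the
data \eqref{data} at $z=0$ are $(a,b)$. So setting $z=0$ in any tuple with zero
set $K_\CC$ gives a representation.

(ii) Substitute $a_j=\nabla g_j(z)$ and $b_j=g_j(z)$ for $j\ge1$, and keep $a_0$
as a variable. The vector $\omega=(\omega_I)_I$ is then polynomial in $z$ and
linear in $a_0$. On the open subset of $\CC^p\times\mathbb P^{p-1}$ where it is
nonzero, it defines a morphism to a projective space. The closure of the image
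has dimension at most $2p-1$. So $2p$ general linear forms have no common zero
on it. They can be chosen real, because real tuples are Zariski dense. These
forms vanish at $\omega(z,a_0)$ only if $\omega(z,a_0)=0$. Now put
$a_0=\nabla_zf(x,z)$ and use Lemma~\ref{lm:flag}.

(iii) Use the coordinates $z$ and $a_0=z-x$ on $\CC^{2p}$. The complement $U$ of
$K_\CC$ is the disjoint union of
\[
U_0=\{g(z)\ne0,\ a_0\ne0\},\qquad
U_1=\{g(z)=0,\ z\ne0,\ a_0\notin\CC\,\nabla g(z)\},
\]
and $U_1$ is closed in $U$. The set $U_0$ is the complement of the zero set of
the $p$ entries of $g(z)a_0$. Since $p\ge5$, Lemma~\ref{lm:top} gives
$H_c^5(U_0)=0$.

On $U_1$, write $a_0=\alpha\nabla g(z)+v$, where $\alpha\in\CC$ and $v\ne0$ is
orthogonal to $\nabla g(z)$ in the Hermitian inner product. Splitting off
$\alpha$, $\|z\|$ and $\|v\|$ gives $U_1\cong\Sigma\times\RR^4$, where
\[
\Sigma=\{(z,v)\mid g(z)=0,\ \|z\|=\|v\|=1,\ v\perp\nabla g(z)\}
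\]
is a nonempty compact manifold. So $H_c^4(U_1)\ne0$ by \eqref{kunneth}, and
$H_c^4(U)\ne0$ by \eqref{les}. If $r$ polynomials have the zero set $K_\CC$, then
Lemma~\ref{lm:top} gives $4>2p-r$.
\end{proof}

\section{Conclusions and discussions}\label{sc:con}

The number of equations in a Jacobian representation can be bounded in terms of
$p$ alone. Over the complex numbers, the best such bound is
$\lfloor(p+1)^2/4\rfloor$ or one more. For simple bilevel programs, with
equations adapted to the constraints, it is $2p+O(1)$.
Table~\ref{tab} shows some values.

\begin{table}[htb]
\caption{Numbers of equations for the Fritz John points.}\label{tab}
\centering
\begin{tabular}{|c|c||r|r||c|c|}\hline
$p$&$m$&$L$ in \cite{NWY}&$(m+1)(p-1)+1$&$\min_eM_e$&$N(p,m)$\\ \hline
2&4&6&6&3&2\\
3&6&36&15&5&4 or 5\\
4&2&18&10&7&6 or 7\\
5&10&1\,200&45&12&9 or 10\\
10&3&152&37&29&28\\
10&20&4\,144\,820&190&41&30 or 31\\ \hline
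\end{tabular}
\end{table}

\subsection{Comparison with bounds for determinantal varieties}\label{sc:compare}

Applying \cite[Lemma~5.9]{BV} to the whole matrix \eqref{stack} already avoids
the enumeration of active sets. It gives the $(m+1)(p-1)+1$ equations listed in
Table~\ref{tab}. Barile and Macchia \cite{BM} lower the generic count when some
entries are zero. For maximal minors of a matrix of this format, they save at
most $p-1$ equations, so the count still grows linearly in $m$. For $m=1$, their
work gives the upper bound $2p-2$ of Theorem~\ref{thm:main}. The values
$N(2,1)=2$ and $N(3,1)=4$ appear in \cite[Example~8.2]{LSW} and
\cite[Example~2.8]{BCMM}. In the other direction, fixing one active set and
applying \cite{BS} gives $N(p,m)\ge\ell_k$. Theorem~\ref{thm:main} raises this
to $\ell_k+k$, and shows that the largest of these numbers is within one of the
truth.

\subsection{Limitations}

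Two gaps remain. For $p\ge3$ and $2m\ge p$, we have not decided whether $N(p,m)$
is $\lambda$ or $\lambda+1$. For linear representations, our bounds differ by a
factor of up to $3/2$ outside the exact cases of Theorem~\ref{thm:lin}.

The results count equations and do not measure running time. The constant $C_p$
that we obtain is large, so the representations of Section~\ref{sc:lin} are the
ones suited to computation. Their weights $\tau_J$ can also be large. The
relaxation order $k'$ in Proposition~\ref{pr:las} may exceed $k$. We have not
carried out numerical experiments.

\end{document}
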